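# Wavelets and the Representation of Similarity-Invariant Classes

Claude

*Autonomous unpublished manuscript*

We compare wavelets with an arbitrary unconditional basis of $L_p(\mathbb R^d)$, $1<p<\infty$, $p\ne2$, on arbitrary functions. Let $f$ be supported in the unit ball. Suppose that the basis approximates with $n$ terms, uniformly at the rate $n^{-r}$, all copies of $f$ obtained by small translations, rotations and dilations. We show that if $r<1-1/p$, then wavelet thresholding approximates $f$ at the same rate. No smoothness or geometric structure is assumed. For $r\ge 1-1/p$ the conclusion holds up to one factor $\log n$, provided that the basis attains the rate on the convex hull of the copies. Hence, locally, no unconditional basis of $L_p$ has a better approximation exponent than wavelets on any Banach space on which similarities act locally boundedly. The results extend to unconditional frame expansions. They also hold for the $L_2$ error of any orthonormal basis or frame that is unconditional in one Lebesgue, Sobolev or Besov space whose integrability index is not $2$.

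**Key Words and Phrases.** Wavelets, ridgelets, unconditional bases, frames, Besov spaces, nonlinear approximation, sparsity.

AMS subject classifications: 41A46, 42C40, 46B15.

## 1 Introduction

### 1.1 Ideal representations of aligned classes

Suppose that we are given a class $\mathcal F$ of functions and may choose the basis in which its elements are compressed. There is one general situation in which the best choice is known. Call $\mathcal F$ *aligned* with a basis if shrinking the coefficients of an element of $\mathcal F$ keeps it in a fixed multiple of $\mathcal F$. Donoho [7] showed that an orthonormal basis is essentially optimal in $L_2$ for the classes aligned with it. DeVore, Petrova and Temlyakov [6] proved a version for greedy bases of $L_p$, and Bednorz [1] enlarged the competition to all unconditional bases.

These results rest on the fact that an aligned class contains large hypercubes, and hypercubes cannot be compressed, a principle found in the work of Kashin [12]. They explain why wavelets are ideal for Sobolev and Besov balls.

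### 1.2 Beyond wavelets: the Hilbertian case

Many interesting classes are not aligned with wavelets. Candès [3] studied the mutilated Sobolev functions

$$f(x)=1_{\{u\cdot x>b\}}\,g(x),\qquad g\in H^s \text{ with compact support}. \tag{1.1}$$

For $d\ge2$, wavelets cannot in general approximate them in $L_2$ faster than $n^{-1/(2(d-1))}$. He proved that ridgelets achieve $n^{-s/d}$. Curvelets [4] and shearlets [10] improve on wavelets for curved edges, and Gabor systems do so for oscillatory signals.

In place of alignment, all these models have *invariance*. A translated, rotated or slightly dilated object is again an object of the same kind, and the rate holds uniformly over such copies. Some requirement of this type is needed for a meaningful comparison, since any one function can be made an element of a basis.

### 1.3 Beyond wavelets: other norms

Wavelet expansions are unconditional in $L_p$ for $1<p<\infty$, and in the Sobolev and Besov scales [15]. Shrinking wavelet coefficients is therefore harmless in all these norms. With this in mind, Candès [3, section 6.1] asked which functional spaces go with ridgelets. We consider a broader question. *Can a system keep even one of these unconditionality properties, with an integrability index other than $2$, and still improve on wavelets for some invariant class?*

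The available results concern particular systems or particular classes. Schäfer [18] bounds the rates attainable by $\alpha$-curvelets. Elbrächter and Petersen [9] bound the rates of Riesz dictionaries on classes that contain certain large, nearly orthogonal configurations. Lev and Tselishchev [13, 14] study obstructions to unconditionality in $L_p$ for Gabor systems and exponentials. We know of no earlier comparison between wavelets and an arbitrary unconditional basis on an arbitrary invariant class.

### 1.4 Achievements and overview

Let $1<p<\infty$, $p\ne2$, and let $\sigma_n$ be the error of best $n$-term approximation in an unconditional basis of $L_p(\mathbb R^d)$. Let $V$ be a nonempty open set of similarities, however small, and write $\tau f$ for the copy of $f$ under $\tau\in V$. Let $f_n$ be obtained by keeping the $n$ largest terms of the wavelet series of $f$. Our main result (section 4) gives, for **every** $f\in L_p$ supported in the unit ball,

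$$\sup_{n\ge1} n^r\|f-f_n\|_p\le C\,\sup_{\tau\in V}\ \sup_{n\ge0}\,(n+1)^r\sigma_n(\tau f),\qquad 0<r<1-1/p. \tag{1.2}$$

The constant does not depend on $f$. Thus, in this range, if wavelets miss a rate for a function, then every unconditional basis misses it for a generic copy of that function. A companion inequality shows that any function whose copies are sparse in such a basis must belong to the corresponding Besov space.

At $r=1-1/p$ the conclusion holds with an extra factor $\log n$. For $r>1-1/p$ it holds with the same factor if the basis attains the rate on the convex hull of the copies (section 5). This covers the unit balls of invariant Banach spaces at all rates. For these classes, invariance can therefore replace alignment in the optimality theorems of section 1.1.

We prove the results for unconditional frames, whose error is measured by the discarded terms of the frame expansion. The case $p=2$ is included if the frame is also unconditional in one Lebesgue, Sobolev or Besov space of integrability index $p_0\ne2$. Candès' theorem shows that this last assumption cannot be dropped.

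### 1.5 Methodology

A general invariant class need not contain hypercubes of the size that the classical argument requires. We work with the frame instead of the class.

At a single scale, bumps span a copy of $\ell_{p_0}^N$. When $p_0\ne2$, unconditionality forces a fixed proportion of these bumps to be detected by disjoint groups of frame elements. Phenomena of this kind are known in Banach space theory; see Johnson and Schechtman [11] and Bourgain, Kalton and Tzafriri [2]. We give a short proof for frames. We then show how to share the frame elements among all scales without any loss (section 3). The outcome is a family of functionals that detect the bumps and take sparse values on every function that is sparse in the frame.

We know almost nothing else about these functionals. However, averaging over a group turns an operator into a multiplier, a classical device (see [17]). Averaging over translations produces a Fourier multiplier. Averaging over rotations and dilations makes its symbol smooth, and the detection of the bumps keeps the symbol away from zero. We can then invert it and recover the wavelet coefficients of $f$ as averages of sparse sequences (section 4).

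Averaging preserves weak-$\ell_q$ bounds for $q>1$, which explains the range in (1.2). For $q<1$ we use convexity, through an exhaustion argument due to Nikishin [16]. Applications and limitations are discussed in section 6.

## 2 Wavelets and unconditional frames

Throughout, $d\ge1$, $1<p<\infty$, $p'$ is the conjugate exponent, and $\langle f,h\rangle=\int fh$. Functions are complex valued; real systems are complexified. The letters $c,C$ denote positive constants that may change from line to line. A rate $r>0$ and an exponent $q<p$ are always related by

$$1/q=r+1/p .$$

We write $|a|_{(n)}$ for the $n$th largest modulus in a sequence $a$, and $\ell_{q,w}$ for the Lorentz sequence spaces. Thus $\ell_{q,q}=\ell_q$, and $\ell_{q,\infty}$ is weak-$\ell_q$.

A *similarity* is an operator $\tau f(x)=\tau_{A,t}f(x)=f(Ax+t)$, where $A$ is a positive multiple of an orthogonal matrix and $t\in\mathbb R^d$. Similarities form a Lie group, with a Haar measure $d\tau$.

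**Frames.** A system $\Phi=(\phi_k,\phi_k^*)_{k\ge1}$ in $L_p\times L_{p'}$ is an *unconditional frame* of $L_p$ if, for all $f\in L_p$ and $h\in L_{p'}$,

$$\sum_k|\langle f,\phi_k^*\rangle\langle\phi_k,h\rangle|\le U\|f\|_p\|h\|_{p'},\qquad \sum_k\langle f,\phi_k^*\rangle\langle\phi_k,h\rangle=\langle f,h\rangle. \tag{2.1}$$

For a set $\Lambda$ of indices, put

$$[f]_\Lambda=\sup_{\|h\|_{p'}\le1}\sum_{k\in\Lambda}|\langle f,\phi_k^*\rangle\langle\phi_k,h\rangle|,\qquad e_n(f)=\inf_{|\Lambda|\le n}[f]_{\Lambda^c}.$$

Then $e_0(f)\ge\|f\|_p$ and $|e_n(f)-e_n(g)|\le U\|f-g\|_p$.

For an unconditional basis, $\sigma_n\le e_n\le U\sigma_n$, because $[f]_{\Lambda^c}=[f-g]_{\Lambda^c}$ whenever $g$ is spanned by the $\phi_k$, $k\in\Lambda$. For a frame of $L_2$ paired with its canonical dual, the Cauchy–Schwarz inequality bounds $e_n(f)$ by a constant times the $\ell_2$ norm of all but the $n$ largest coefficients. A weak-$\ell_q$ bound on the coefficients, as in [3], therefore gives $e_n(f)=O(n^{-r})$.

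For $0<w\le\infty$ we set

$$\|f\|_{\mathcal A^r_w}=\big\|\big(2^{ir}e_{2^i-1}(f)\big)_{i\ge0}\big\|_{\ell_w}.$$

For $w=\infty$ this is equivalent to $\sup_n(n+1)^re_n(f)$.

**Definition 2.1** *An unconditional frame of $L_p$ is **admissible** if there are $p_0\in[1,\infty]$, $p_0\neq2$, and constants $U_0,R_0$ such that*

$$\sum_k|\langle f,\phi_k^*\rangle\langle\phi_k,h\rangle|\le U_0\|f\|_{p_0}\|h\|_{p_0'} \tag{2.2}$$

*for all Schwartz functions $f,h$ whose Fourier transforms are supported in a common annulus $\{R\le|\xi|\le2R\}$ with $R\ge R_0$.*

If $p\ne2$, every unconditional frame of $L_p$ is admissible, with $p_0=p$. If $p=2$, it is enough that the shrinkage operators

$$f\mapsto\sum_{k\le K}\lambda_k\langle f,\phi_k^*\rangle\phi_k,\qquad |\lambda_k|\le1,$$

be uniformly bounded in the norm of one space $L_{p_0}$, $W^{s,p_0}$ or $B^s_{p_0,q_0}$ with $1\le p_0\le\infty$, $p_0\ne2$. Indeed, for $f,h$ as in the definition, the norm of $f$ in such a space is at most $CR^s\|f\|_{p_0}$, and $h$ defines a functional of norm at most $CR^{-s}\|h\|_{p_0'}$. The Hölder spaces are included.

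We will use two standard estimates. The second follows an argument of Temlyakov [19].

**Lemma 2.2** *Let $\chi$ be a Schwartz function. For $1\le s\le\infty$,*

$$\Big\|\sum_{l\in\mathbb Z^d}a_l\,\chi(2^j\cdot-l)\Big\|_s\le C\,2^{-jd/s}\|a\|_{\ell_s}. \tag{2.3}$$

*For $1\le s<\infty$ and any finite set $E$ of pairs $(j,l)$,*

$$\Big\|\sum_{(j,l)\in E}2^{jd/s}|\chi(2^j\cdot-l)|\Big\|_s\le C|E|^{1/s}. \tag{2.4}$$

**Proof of Lemma.** Since $|\chi|\le C\sum_{v\in\mathbb Z^d}(1+|v|)^{-d-1}1_{v+[0,1)^d}$, it suffices to treat the indicator of a unit lattice cube, uniformly in its position. Terms of one scale then have disjoint supports, which gives (2.3). In (2.4), the nonzero terms at a given point are distinct members of a geometric progression. The $s$th power of their sum is therefore at most $C$ times the sum of their $s$th powers. Integrating gives the claim. ∎

**Wavelets.** We use the real Meyer basis [15], with scales $j\ge0$, normalized in $L_p$:

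$$\psi_\mu=2^{jd/p}\psi(2^j\cdot-l),\qquad \theta_\mu(f)=2^{jd/p'}\langle f,\psi(2^j\cdot-l)\rangle,\qquad z_\mu=2^{-j}l .$$

Here $\psi$ is one of $2^d-1$ Schwartz functions with $\hat\psi\in C_c^\infty(\mathbb R^d\setminus\{0\})$ or, at scale $0$ only, the scaling function. The series $f=\sum\theta_\mu\psi_\mu$ converges unconditionally in $L_p$. For $1\le q<p$, $\|\theta(f)\|_{\ell_q}$ is equivalent to the norm of $f$ in $B^{dr}_{q,q}$; see [5, 15].

Let $f_n$ keep the $n$ terms with the largest $|\theta_\mu|$. Grouping the other terms dyadically by rank and applying (2.4) gives

$$\|f-f_n\|_p\le C\sum_{i\ge0}(2^in)^{1/p}\,|\theta(f)|_{(2^in)}. \tag{2.5}$$

## 3 Localization of an unconditional frame

In this section we extract from an admissible frame a family of functionals indexed by scale and position.

Fix a ball $B$ and a nonzero Schwartz function $\chi$ with $\hat\chi$ supported in an annulus $\{\rho\le|\xi|\le2\rho\}$, $\rho>0$. Let

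$$\mathcal I_j=\{(j,x):x\in2^{-j}\mathbb Z^d\cap B\},\qquad \mathcal I=\bigcup_{j\ge j_0}\mathcal I_j .$$

We take $j_0\ge1$ so large that $2^{j_0}\rho\ge R_0$ and $|\mathcal I_j|\asymp2^{jd}$ for $j\ge j_0$. For $I=(j,x)$, put

$$\chi_I=2^{jd/p}\chi(2^j(\cdot-x)),\qquad \chi_I^*=\|\chi\|_2^{-2}\,2^{jd/p'}\bar\chi(2^j(\cdot-x)),$$

so that $\langle\chi_I,\chi_I^*\rangle=1$.

**Theorem 3.1** *Let $\Phi$ be an admissible frame of $L_p$. There are functions $y_I\in L_{p'}$, $I\in\mathcal I$, with the following properties.*

1. *For every $I$ and every $j\ge j_0$,*
$$\|y_I\|_{p'}\le C,\qquad \langle\chi_I,y_I\rangle\ge0,\qquad \sum_{I\in\mathcal I_j}\langle\chi_I,y_I\rangle\ge c\,2^{jd}. \tag{3.1}$$

2. *For every $r>0$, $0<w\le\infty$ and $f\in L_p$,*
$$\big\|(\langle f,y_I\rangle)_{I\in\mathcal I}\big\|_{\ell_{q,w}}\le C_{r,w}\|f\|_{\mathcal A^r_w}. \tag{3.2}$$

The condition $p_0\ne2$ enters only through the following lemma.

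**Lemma 3.2** *Let $p_0\in[1,\infty]$, $p_0\ne2$. Suppose that vectors $\alpha_k,\beta_k\in\mathbb C^N$ satisfy $\sum_k\alpha_{k,x}\beta_{k,x}=1$ for $x=1,\dots,N$, and*

$$\sum_k\Big|\sum_xa_x\alpha_{k,x}\Big|\,\Big|\sum_xb_x\beta_{k,x}\Big|\le U_1\|a\|_{p_0}\|b\|_{p_0'}\qquad (a,b\in\mathbb C^N).$$

*Then $\sum_k\max_x|\alpha_{k,x}\beta_{k,x}|\ge cN$, where $c$ depends only on $p_0$ and $U_1$.*

**Proof of Lemma.** By symmetry we may assume $p_0<2$. Fix $v\in(p_0,2)$. Let the $a_x$ be standard symmetric $v$-stable variables and the $b_x$ random signs, all independent. Stability, applied to real and imaginary parts, and Khintchine's inequality give

$$\mathbb E\Big|\sum_xa_x\alpha_{k,x}\Big|\ge c\|\alpha_k\|_v,\qquad \mathbb E\Big|\sum_xb_x\beta_{k,x}\Big|\ge c\|\beta_k\|_2 .$$

Since $p_0<v$, we have $\mathbb E\|a\|_{p_0}\le CN^{1/p_0}$. Also $\|b\|_{p_0'}=N^{1/p_0'}$. Taking expectations in the hypothesis yields

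$$\sum_k\|\alpha_k\|_v\|\beta_k\|_2\le CN .$$

Define $s$ by $1/s=1/v+1/2$, so that $s<1$, and let $m_k=\max_x|\alpha_{k,x}\beta_{k,x}|$. Two applications of Hölder's inequality give

$$N\le\sum_{k,x}|\alpha_{k,x}\beta_{k,x}|\le\sum_km_k^{1-s}\big(\|\alpha_k\|_v\|\beta_k\|_2\big)^s\le\Big(\sum_km_k\Big)^{1-s}(CN)^s .$$

The lemma follows. ∎

**Proof of Theorem 3.1.** Put $\alpha_{k,I}=\langle\chi_I,\phi_k^*\rangle$ and $\beta_{k,I}=\langle\phi_k,\chi_I^*\rangle$. For each $k$ and $j$, choose $\pi_j(k)\in\mathcal I_j$ maximizing $|\alpha_{k,I}\beta_{k,I}|$, and set

$$a_{k,j}=|\alpha_{k,\pi_j(k)}|,\qquad b_{k,j}=|\beta_{k,\pi_j(k)}| .$$

By (2.1), (2.2) and (2.3), Lemma 3.2 applies at each scale, with $U_1$ independent of $j$. Hence

$$\sum_ka_{k,j}b_{k,j}\ge c\,2^{jd}. \tag{3.3}$$

We will repeatedly use the following inequality for independent random signs $\epsilon_I$:

$$\max_I|z_I|\le\mathbb E\Big|\sum_I\epsilon_Iz_I\Big|. \tag{3.4}$$

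*Sharing the frame among the scales.* One index $k$ may contribute to (3.3) at many scales. We first remove most of this overlap. Apply (3.4) with two independent families of signs, followed by (2.1) and (2.3). With $\gamma=d/(2p')$, this gives

$$\sum_ka_{k,j}b_{k,i}\le C\,2^{jd/p}2^{id/p'}=C\,2^{jd}\,2^{-2\gamma(j-i)}. \tag{3.5}$$

Fix a small $\eta_0>0$. Say that $(k,j)$ is *retained* if $b_{k,j}>0$ and

$$b_{k,j}\ge\eta_0\,2^{\gamma(j-i)}b_{k,i}\qquad\text{for all } j_0\le i<j. \tag{3.6}$$

A pair that is not retained satisfies $b_{k,j}\le\eta_0\sum_{i<j}2^{\gamma(j-i)}b_{k,i}$. By (3.5), such pairs contribute at most $C\eta_02^{jd}$ to (3.3). For $\eta_0$ small enough, (3.3) therefore holds, with $c/2$, when the sum is restricted to retained pairs.

For $I\in\mathcal I_j$, let $S_I$ be the set of $k$ such that $(k,j)$ is retained and $\pi_j(k)=I$. Define $y_I$ by

$$\langle f,y_I\rangle=\sum_{k\in S_I}\lambda_{k,I}\,\beta_{k,I}\langle f,\phi_k^*\rangle,$$

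where $|\lambda_{k,I}|=1$ and $\lambda_{k,I}\alpha_{k,I}\beta_{k,I}\ge0$. By (2.1) the series converges absolutely and $\|y_I\|_{p'}\le U\|\chi_I^*\|_{p'}\le C$. Moreover $\langle\chi_I,y_I\rangle=\sum_{k\in S_I}a_{k,j}b_{k,j}$. This proves (3.1).

*A Bernstein inequality.* For a set $\Lambda$ of at most $N$ indices, define the nonnegative sequence

$$G_I(\Lambda)=\sum_{k\in S_I\cap\Lambda}|\beta_{k,I}\langle f,\phi_k^*\rangle| .$$

We claim that

$$\|G(\Lambda)\|_{\ell_s}\le C_sN^{1/s-1/p}[f]_\Lambda,\qquad 0<s<p. \tag{3.7}$$

For fixed $k$ we have $b_{k,j}\le C\|\phi_k\|_p$. By (3.6), only finitely many pairs $(k,j)$ are therefore retained. If there are any, let $j(k)$ be the largest such $j$. Write $G(\Lambda)=\sum_{m\ge0}G^m$, where $G^m$ collects the contributions of the retained pairs $(k,j(k)-m)$.

Each $k\in\Lambda$ contributes to at most one entry of $G^m$. So $G^m$ has at most $N$ nonzero entries. For every finite $E\subset\mathcal I$, (3.4) and (2.4) give

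$$\sum_{I\in E}G^m_I\le\mathbb E\sum_{k\in\Lambda}\Big|\langle f,\phi_k^*\rangle\Big\langle\phi_k,\sum_{I\in E}\epsilon_I\chi_I^*\Big\rangle\Big|\le C|E|^{1/p'}[f]_\Lambda. \tag{3.8}$$

By (3.6), $b_{k,j(k)-m}\le\eta_0^{-1}2^{-\gamma m}b_{k,j(k)}$. Together with (3.8) for $m=0$, this gives

$$\|G^m\|_{\ell_1}\le C2^{-\gamma m}\|G^0\|_{\ell_1}\le C2^{-\gamma m}N^{1/p'}[f]_\Lambda .$$

The last two estimates show that

$$|G^m|_{(n)}\le C\,n^{-1/p}\min\big(1,\ 2^{-\gamma m}(N/n)^{1/p'}\big)\,[f]_\Lambda .$$

Choose $\vartheta\in(0,1)$ with $s(1/p+\vartheta/p')<1$. Use $\min(1,z)\le z^\vartheta$ and sum the $s$th powers over $n\le N$. We obtain

$$\|G^m\|_{\ell_s}\le C\,2^{-\gamma\vartheta m}N^{1/s-1/p}[f]_\Lambda .$$

Summing over $m$, with the $s$-triangle inequality if $s<1$, proves (3.7).

*Conclusion.* We pass from (3.7) to (3.2) by the usual proof of an inverse theorem [5]. Assume that $f\ne0$ and $\|f\|_{\mathcal A^r_w}<\infty$. Choose sets $\Lambda_i$, $i\ge0$, with $|\Lambda_i|<2^i$ and

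$$E_i:=[f]_{\Lambda_i^c}\le e_{2^i-1}(f)+2^{-2ir}\|f\|_p .$$

Then $\Lambda_0=\emptyset$ and $\|(2^{ir}E_i)\|_{\ell_w}\le C\|f\|_{\mathcal A^r_w}$. Put $D_i=\Lambda_{i+1}\setminus(\Lambda_0\cup\dots\cup\Lambda_i)$, so that $|D_i|\le2^{i+1}$ and $[f]_{D_i}\le E_i$. Since $E_i\to0$, an index $k$ outside all the $\Lambda_i$ has $\langle f,\phi_k^*\rangle\phi_k=0$. Hence

$$|\langle f,y_I\rangle|\le G_I:=\sum_iG_I(D_i).$$

Pick $0<s_0<\min(1,q)$ and $\max(1,q)<s_1<p$. For $l\ge0$,

$$|G|_{(2^{l+1}-1)}\le2^{-l/s_0}\Big\|\sum_{i\le l}G(D_i)\Big\|_{\ell_{s_0}}+2^{-l/s_1}\Big\|\sum_{i>l}G(D_i)\Big\|_{\ell_{s_1}} .$$

Let $2\kappa=\min(1/s_0-1/q,\ 1/q-1/s_1)$. By (3.7),

$$2^{l/q}|G|_{(2^{l+1}-1)}\le C\sup_i\,2^{-\kappa|l-i|}\,2^{ir}E_i .$$

Taking the $\ell_w$ quasi-norm in $l$ proves (3.2). ∎

## 4 Main result

In this section and the next, $\Phi$ is an admissible frame of $L_p$ and $V$ is a nonempty open set of similarities. Constants may depend on $\Phi,V,d,p,r$, but not on $f$.

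**Theorem 4.1** *Let $\Phi$ be admissible, let $f\in L_p$ be supported in the unit ball, and let $1/q=r+1/p$.*

1. *If $0<r<1-1/p$, then*
$$\|\theta(f)\|_{\ell_{q,\infty}}\le C\sup_{\tau\in V}\|\tau f\|_{\mathcal A^r_\infty}. \tag{4.1}$$

2. *If $r=1-1/p$, then*
$$|\theta(f)|_{(n)}\le C\,\frac{\log(n+1)}{n}\,\sup_{\tau\in V}\|\tau f\|_{\mathcal A^r_\infty}. \tag{4.2}$$

3. *If $0<r\le1-1/p$, then*
$$\|f\|_{B^{dr}_{q,q}}^q\le C\int_V\|\tau f\|_{\mathcal A^r_q}^q\,d\tau. \tag{4.3}$$

The proof relies on a consequence of Theorem 3.1, which bounds each wavelet coefficient by an average of the values $\langle\tau f,y_I\rangle$. The exceptional sets $Z_j$ in its statement will be used only in section 5.

**Proposition 4.2** *There are*

- *disjoint index sets $\mathcal I_j$, $j\ge0$, with $|\mathcal I_j|\le C2^{jd}$, and functions $y_I\in L_{p'}$ satisfying (3.2);*
- *a probability measure $P$ with bounded density and compact support in $V$;*
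- *weights $K_{\mu,I}(\tau)\ge0$, vanishing unless $\mu$ and $I$ have the same scale and $|z_\mu|\le2$, with*
$$\sum_\mu K_{\mu,I}(\tau)\le C,\qquad \int\sum_IK_{\mu,I}(\tau)\,dP(\tau)\le C; \tag{4.4}$$

*and a number $\eta>0$, such that the following holds. Let $Z_j\subset\mathcal I_j$ satisfy $|Z_j|\le\eta2^{jd}$. Then, for every $f\in L_p$ supported in the unit ball, every $\mu$ of scale $j$ with $z_\mu=2^{-j}l$, and every $M$,*

$$|\theta_\mu(f)|\le C\int\sum_{I\in\mathcal I_j\setminus Z_j}K_{\mu,I}(\tau)\,|\langle\tau f,y_I\rangle|\,dP(\tau)+C_M(2^j+|l|)^{-M}\|f\|_p. \tag{4.5}$$

*The constants do not depend on the sets $Z_j$.*

**Proof of Proposition.** We may assume that $V$ contains the identity. Indeed, let $\tau_0\in V$, and let $\tau_0^T$ be its transpose. The system $(\tau_0^{-1}\phi_k,\tau_0^T\phi_k^*)$ is again admissible, and its error on $f$ is a fixed multiple of $e_n(\tau_0f)$. We can work with this system and the set $\tau_0^{-1}V$, and then transport the functionals back.

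Wavelets decay rapidly and $f$ is supported in the unit ball. So the last term of (4.5) alone bounds $\theta_\mu(f)$ if $|z_\mu|>2$, or if $j$ is below any fixed bound. We need only treat $|z_\mu|\le2$ and large $j$.

*Choice of the bumps.* Choose $0<\varepsilon\le1/10$ and a smooth, compactly supported probability density $\omega(A)$ on the group $\mathbb R_+\times SO(d)$ such that

$$\|A-\mathrm{Id}\|\le\varepsilon\quad\text{and}\quad\tau_{A,t}\in V\qquad\text{whenever } A\in\operatorname{supp}\omega,\ |t|\le6\varepsilon .$$

Let $P$ be the product of $\omega(A)\,dA$ and the uniform distribution on $\{|t|\le6\varepsilon\}$. For $\xi\ne0$, define

$$\chi_\xi(v)=\int e^{i\xi\cdot Av}\,\omega(A)\,dA .$$

The map $(A,\xi)\mapsto(A^T\xi,\xi)$ is a submersion, because dilations and rotations together move $\xi$ in every direction. The image of $\omega\,dA$ under $A\mapsto A^T\xi$ therefore has a smooth density, depending smoothly on $\xi$. It is supported on vectors of length between $0.9|\xi|$ and $1.1|\xi|$. Thus $\xi\mapsto\chi_\xi$ is a smooth map from $\mathbb R^d\setminus\{0\}$ to the Schwartz class, and $\chi_\xi(0)=1$.

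Fix $|z_0|\le2$ and $\xi_0\ne0$. Apply Theorem 3.1 with $\chi=\chi_{\xi_0}$ and $B=B(z_0,\varepsilon)$. Delete at most $\eta2^{jd}$ indices at scale $j$, and let $X_j$ be the set of remaining positions. Each $\langle\chi_I,y_I\rangle$ is at most $C$. So for $\eta$ small enough, (3.1) gives

$$|X_j|\ge c\,2^{jd},\qquad \frac1{|X_j|}\sum_{x\in X_j}\langle\chi_{j,x},y_{j,x}\rangle\ge c. \tag{4.6}$$

*Averaging.* Put $\delta=2^{-j}$ and

$$T_jf(z)=\frac1{|X_j|}\sum_{x\in X_j}\int\langle\tau_{A,\,z-Ax}f,\ y_{j,x}\rangle\,\omega(A)\,dA. \tag{4.7}$$

By (3.1), $\|T_jf\|_\infty\le C\|f\|_p$. Since $(\tau_{A,z-Ax}f)(x+\delta v)=f(z+\delta Av)$, we have

$$T_jf(z)=\delta^{d/p}\iint f(z+\delta Av)\,Y_j(v)\,dv\ \omega(A)\,dA,\qquad Y_j(v)=\frac{\delta^{d/p'}}{|X_j|}\sum_{x\in X_j}y_{j,x}(x+\delta v),$$

and $\|Y_j\|_{p'}\le C$. So $T_j$ is a convolution operator. If $\hat g\in C_c^\infty(\mathbb R^d\setminus\{0\})$, Fourier inversion gives

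$$T_jg=\delta^{d/p}\,m_j(\delta D)g,\qquad m_j(\xi)=\langle\chi_\xi,Y_j\rangle, \tag{4.8}$$

where $m(\delta D)$ denotes the Fourier multiplier with symbol $m(\delta\xi)$.

The number $m_j(\xi_0)$ is exactly the average in (4.6), so $m_j(\xi_0)\ge c$. Also

$$|\partial^\nu m_j(\xi)|\le C\|\partial_\xi^\nu\chi_\xi\|_p$$

for every multi-index $\nu$. Hence there is a ball $O$ around $\xi_0$ on which $|m_j|\ge c/2$ and all derivatives of $1/m_j$ are bounded. The ball and the bounds do not depend on $j$ or on the deleted indices.

*Inversion.* For a mother wavelet $\psi$, put $\Psi(\xi)=\hat\psi(-\xi)$. Then

$$\theta_\mu(f)=\delta^{d/p}\,(\Psi(\delta D)f)(z_\mu).$$

For $\zeta\in C_c^\infty(O)$ we have

$$\delta^{d/p}(\zeta\Psi)(\delta D)f=(\zeta\Psi/m_j)(\delta D)\,T_jf. \tag{4.9}$$

For Schwartz $f$ this follows from (4.8), because convolutions commute. Both sides are continuous from $L_p$ to $L_\infty$, so it holds for all $f\in L_p$.

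The kernel of $(\zeta\Psi/m_j)(\delta D)$ is bounded by $C_M\delta^{-d}(1+|z|/\delta)^{-M}$ for every $M$. Suppose that $z_\mu\in B(z_0,\varepsilon)$. The modulus of (4.9) at $z_\mu$ is then at most

$$C\delta^{-d}\int_{B(z_0,2\varepsilon)}\big(1+|z-z_\mu|/\delta\big)^{-d-1}|T_jf(z)|\,dz+C_M\delta^M\|f\|_p .$$

Insert (4.7) and substitute $t=z-Ax$. In the domain of integration,

$$|t|\le|z-x|+\varepsilon|x|\le6\varepsilon .$$

Also $\delta^{-d}/|X_j|\le C$, and $|l|\le2^{j+1}$. We obtain a bound of the form (4.5), with

$$K_{\mu,(j,x)}(\tau_{A,t})=\big(1+2^j|Ax+t-z_\mu|\big)^{-d-1}.$$

The sum of this weight over the $\mu$ of scale $j$ is bounded. Its integral in $t$ is $O(2^{-jd})$, and there are $O(2^{jd})$ positions $x$. This gives (4.4).

*Patching.* Cover $\{|z|\le2\}$ by finitely many balls $B(z_0,\varepsilon)$. For each of them, cover the supports of the functions $\Psi$ by finitely many balls $O$, and take a subordinate smooth partition of unity $(\zeta)$. Let $\mathcal I_j$ be the disjoint union of the finitely many index sets so obtained, taken empty for small $j$, and use the smallest of the corresponding numbers $\eta$. Inequality (3.2) passes to this finite union. Summing the local bounds proves (4.5). ∎

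**Proof of Theorem 4.1.** Apply Proposition 4.2 with every $Z_j$ empty, and write $a_I(\tau)=|\langle\tau f,y_I\rangle|$. On the support of $P$ we have $\|f\|_p\le C\|\tau f\|_p\le Ce_0(\tau f)$.

For the first two assertions, normalize so that $\sup_V\|\tau f\|_{\mathcal A^r_\infty}=1$. By (3.2), $|a(\tau)|_{(n)}\le Cn^{-1/q}$ for every $\tau\in V$. Let $E$ be any set of $n$ wavelet indices. Sum (4.5) over $E$, and separate the terms according to whether $a_I(\tau)\le\lambda$. The two inequalities in (4.4) give

$$\sum_{\mu\in E}|\theta_\mu(f)|\le Cn\lambda+C\sup_{\tau\in V}\sum_{I:\,a_I(\tau)>\lambda}a_I(\tau)+C .$$

Take $\lambda=n^{-1/q}$. The right-hand side is at most $Cn^{1-1/q}$ if $q>1$, and at most $C\log(n+1)$ if $q=1$. Choosing for $E$ the indices of the $n$ largest coefficients proves (4.1) and (4.2).

For the third assertion, $q\ge1$. Hölder's inequality and (4.4) give

$$\sum_\mu\Big(\int\sum_IK_{\mu,I}\,a_I\,dP\Big)^q\le C\sum_\mu\int\sum_IK_{\mu,I}\,a_I^q\,dP\le C\int\sum_Ia_I^q\,dP .$$

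By (3.2) with $w=q$, the last integral is at most $C\int\|\tau f\|_{\mathcal A^r_q}^q\,dP$. The error terms in (4.5) have $\ell_q$ norm at most $C\|f\|_p$. Since $\|\theta(f)\|_{\ell_q}$ is equivalent to the Besov norm, (4.3) follows. ∎

### 4.1 Finite approximations

Inserting (4.1) and (4.2) in (2.5) gives the following bounds, which contain (1.2).

**Corollary 4.3** *Let $\Phi$ be admissible, and let $\mathcal F\subset L_p$ be any class of functions supported in the unit ball. Suppose that $e_n(\tau f)\le(n+1)^{-r}$ for all $f\in\mathcal F$, $\tau\in V$ and $n\ge0$. Then, for $n\ge1$,*

$$\sup_{f\in\mathcal F}\|f-f_n\|_p\le\begin{cases}C\,n^{-r},&0<r<1-1/p,\\ C\,n^{-r}\log(n+1),&r=1-1/p.\end{cases}$$

### 4.2 Optimality

Uniformity in $\tau$ need not be assumed.

**Corollary 4.4** *Let $\Phi$ be admissible and $0<r<1-1/p$. Let $f\in L_p$ be supported in the unit ball, and suppose that $\|f-f_n\|_p$ is not $O(n^{-r})$. Then the set of similarities $\tau$ for which $e_n(\tau f)=O(n^{-r})$ is of the first Baire category.*

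**Proof of Corollary.** Each map $\tau\mapsto e_n(\tau f)$ is continuous. Hence the sets

$$\{\tau:\ e_n(\tau f)\le L(n+1)^{-r}\text{ for all }n\},\qquad L=1,2,\dots,$$

are closed. By Corollary 4.3, each has empty interior. ∎

The wavelet basis is itself admissible. For it, $\mathcal A^r_q=B^{dr}_{q,q}$ (see [5]), and this space is invariant under similarities. So for wavelets and relatively compact $V$, the two sides of (4.3) are equivalent. Among functions supported in the unit ball, the Besov space is thus exactly the largest class for which an admissible frame can make the right-hand side of (4.3) finite.

The open set $V$ cannot be replaced by translations and dilations alone. Let $d\ge2$, and let $f(x)=1_{\{x_1>0\}}g(x_1)\cdots g(x_d)$, where $g$ is smooth with small support and $g(0)\ne0$. Products of univariate Meyer wavelets at independent scales form an unconditional basis of $L_p$. The coefficients of $f$ in this basis are products of univariate coefficients. They lie in every $\ell_s$, $s>0$, locally uniformly under translations and dilations. The error therefore decays faster than any power of $n$, although the jump limits the Besov smoothness of $f$.

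## 5 Convex classes

For $r>1-1/p$ we have $q<1$, and an average of sparse sequences need not be sparse. Convexity of the class compensates for this.

**Theorem 5.1** *Let $\Phi$ be admissible and $r>1-1/p$. Let $\mathcal F\subset L_p$ be a class of functions supported in the unit ball. Suppose that $e_n(v)\le(n+1)^{-r}$ for all $n\ge0$ and all $v$ in the convex hull of*

$$V\mathcal F=\{\tau f:\tau\in V,\ f\in\mathcal F\}.$$

*Then every $f\in\mathcal F$ satisfies*

$$\sum_{\mu\text{ of scale }j}|\theta_\mu(f)|\le C(j+1)\,2^{jd(1-1/q)}, \tag{5.1}$$

*and $\|f-f_n\|_p\le Cn^{-r}\log(n+1)$ for $n\ge1$.*

**Proof of Theorem 5.1.** We use the functionals of Proposition 4.2. Let $v=\sum c_iv_i$ be a finite combination with $v_i\in V\mathcal F$, real coefficients, and $\sum|c_i|\le1$. Separating the positive and negative coefficients and applying (3.2) gives

$$\|(\langle v,y_I\rangle)_I\|_{\ell_{q,\infty}}\le C. \tag{5.2}$$

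We select the exceptional sets by Nikishin's exhaustion argument [16]. Fix $j$, put $N=2^{jd}$, and let $L$ be a large constant. Call a nonempty set $E\subset\mathcal I_j$ *bad* if some $v\in V\mathcal F$ satisfies

$$|\langle v,y_I\rangle|\ge LN^{1-1/q}/|E|\qquad\text{for all }I\in E .$$

Take a maximal family of disjoint bad sets $E_i$, with corresponding functions $v_i$. Let $Z_j$ be their union and $S=|Z_j|$.

Suppose that $S>0$, and form $v=\sum_i\epsilon_i(|E_i|/S)\,v_i$ with random signs. Let $I\in E_i$, and condition on the signs other than $\epsilon_i$. By the triangle inequality, at least one value of $\epsilon_i$ gives

$$|\langle v,y_I\rangle|\ge LN^{1-1/q}/S .$$

So for some choice of signs this holds for at least $S/2$ indices. By (5.2), $LN^{1-1/q}/S\le CS^{-1/q}$, that is,

$$(S/N)^{1/q-1}\le C/L .$$

Since $q<1$, a sufficiently large $L$, independent of $j$, ensures that $|Z_j|\le\eta2^{jd}$.

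By maximality, $\mathcal I_j\setminus Z_j$ contains no bad set. For every $v\in V\mathcal F$, the $n$th largest of the numbers $|\langle v,y_I\rangle|$, $I\in\mathcal I_j\setminus Z_j$, is therefore less than $LN^{1-1/q}/n$. Hence

$$\sum_{I\in\mathcal I_j\setminus Z_j}|\langle v,y_I\rangle|\le C(j+1)N^{1-1/q}.$$

Sum (4.5) over the $\mu$ of scale $j$, and use the first inequality in (4.4) together with $\|f\|_p\le C$. This proves (5.1).

Now fix $J\ge0$ and count the large coefficients in three groups.

- There are at most $C2^{Jd}$ indices of scale at most $J$ with $|z_\mu|\le2$.
- By (4.5), the coefficients with $|z_\mu|>2$ have bounded $\ell_q$ quasi-norm. At most $2^{Jd}$ of them exceed $C2^{-Jd/q}$.
- By (5.1), the coefficients of scale greater than $J$ have $\ell_1$ norm at most $C(J+1)2^{Jd(1-1/q)}$. At most $2^{Jd}$ of them exceed $C(J+1)2^{-Jd/q}$.

It follows that $|\theta(f)|_{(n)}\le Cn^{-1/q}\log(n+1)$, and (2.5) completes the proof. ∎

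**Corollary 5.2** *Let $\Phi$ be admissible. Let $X\subset L_p$ be a normed space on which the similarities in some neighborhood of the identity act with uniformly bounded norms. Let $X_\rho$ be the set of elements of its unit ball supported in $\{|x|\le\rho\}$. For any $r>0$, if $e_n(f)\le C(n+1)^{-r}$ for all $f\in X_2$ and $n\ge0$, then*

$$\sup_{f\in X_1}\|f-f_n\|_p\le C'\,n^{-r}\log(n+1).$$

*The logarithm may be omitted when $r<1-1/p$.*

**Proof of Corollary.** For a small neighborhood $V$ of the identity, the convex hull of $VX_1$ lies in a fixed multiple of $X_2$. Apply Corollary 4.3 or Theorem 5.1. ∎

## 6 Discussion

### 6.1 Ridgelets and functional classes

In [3], the success of ridgelets suggested new functional spaces, built from convex combinations of the objects (1.1) in all positions and orientations. Corollary 5.2 shows what any such construction requires. If a frame of $L_2$ has a better local approximation exponent than wavelets on an invariant Banach space, then it cannot be admissible. Its shrinkage operators must fail to be uniformly bounded in every Lebesgue, Sobolev and Besov space with integrability index $p_0\in[1,\infty]$, $p_0\ne2$.

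A single function often suffices to reach this conclusion. By (4.3), if $f$ is supported in the unit ball and $f\notin B^{dr}_{q,q}$ for some $r\le1-1/p$, then no admissible frame attains an exponent larger than $r$ uniformly on an open set of copies of $f$. Here are two examples with $p=2$.

*Jumps.* Let $d\ge2$, and let $f$ be as in (1.1), with $g$ smooth and not identically zero on the hyperplane. Take $r=1/(2(d-1))$, so that $q=2(d-1)/d$ and $dr=1/q$. Second differences of step $t$ across the hyperplane have $L_q$ norm at least $ct^{1/q}$. Hence $f\notin B^{1/q}_{q,q}$. In the plane, orthonormal ridgelets [3, 8], curvelets [4] and shearlets [10] all exceed the exponent $r$ on these objects. They are therefore not admissible, and admissibility cannot be omitted from our theorems when $p=2$.

*Oscillations.* Let $f(x)=g(x)\sum_{j\ge0}2^{-aj}\cos(2^jx_1)$, where $g\neq0$ is smooth and supported in the unit ball, and $0<a\le d/2$. For large $j$ we have $|\langle f,\bar g\,e^{-i2^jx_1}\rangle|\ge c2^{-aj}$. Hence $f\notin B^a_{q,q}$, and no admissible frame exceeds the exponent $a/d$ uniformly on an open set of copies. A Gabor frame with a Schwartz window attains every exponent, because each term of the series has a uniformly sparse expansion.

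### 6.2 Limitations

Two questions remain open. First, for $r>1-1/p$ we do not know whether convexity is needed. Without it, (4.3) gives only that the wavelet coefficients are summable. Second, we do not know whether the logarithms in (4.2) and Theorem 5.1 are necessary.

Our results concern expansions whose coefficients depend linearly on the function. For unconditional bases this includes best $n$-term approximation. They do not address the search for a sparsest representation in a redundant dictionary, the adaptive choice of a basis, or conditional bases of $L_p$.

## References

[1] W. Bednorz. Greedy bases are best for $m$-term approximation. *Constructive Approximation*, 28:265–275, 2008.

[2] J. Bourgain, N. J. Kalton, and L. Tzafriri. Geometry of finite dimensional subspaces and quotients of $L_p$. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 1376, pages 138–175. Springer, 1989.

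[3] E. J. Candès. Ridgelets and the representation of mutilated Sobolev functions. *SIAM J. Math. Anal.*, 33:347–368, 2001.

[4] E. J. Candès and D. L. Donoho. New tight frames of curvelets and optimal representations of objects with piecewise $C^2$ singularities. *Comm. Pure Appl. Math.*, 57:219–266, 2004.

[5] R. A. DeVore. Nonlinear approximation. *Acta Numerica*, 7:51–150, 1998.

[6] R. A. DeVore, G. Petrova, and V. N. Temlyakov. Best basis selection for approximation in $L_p$. *Found. Comput. Math.*, 3:161–185, 2003.

[7] D. L. Donoho. Unconditional bases are optimal bases for data compression and for statistical estimation. *Applied and Computational Harmonic Analysis*, 1:100–115, 1993.

[8] D. L. Donoho. Orthonormal ridgelets and linear singularities. *SIAM J. Math. Anal.*, 31:1062–1099, 2000.

[9] D. Elbrächter and P. Petersen. Compositional approximation can strictly outperform superpositional approximation. arXiv:2606.08727, 2026.

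[10] K. Guo and D. Labate. Optimally sparse multidimensional representation using shearlets. *SIAM J. Math. Anal.*, 39:298–318, 2007.

[11] W. B. Johnson and G. Schechtman. On subspaces of $L_1$ with maximal distances to Euclidean spaces. In *Proceedings of Research Workshop on Banach Space Theory*, pages 83–96. University of Iowa, 1982.

[12] B. S. Kashin. Approximation properties of complete orthonormal systems. *Trudy Mat. Inst. Steklov.*, 172:187–191, 1985.

[13] N. Lev and A. Tselishchev. Gabor unconditional bases and frames in $L^p(\mathbb R)$. arXiv:2605.17970, 2026.

[14] N. Lev and A. Tselishchev. There are no unconditional Schauder frames of exponentials in $L^p$ spaces, $p\ne2$. arXiv:2610.14842, 2026.

[15] Y. Meyer. *Wavelets and Operators*. Cambridge University Press, 1992.

[16] E. M. Nikishin. Resonance theorems and superlinear operators. *Russian Math. Surveys*, 25(6):125–187, 1970.

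[17] W. Rudin. Projections on invariant subspaces. *Proc. Amer. Math. Soc.*, 13:429–432, 1962.

[18] M. Schäfer. The role of $\alpha$-scaling for cartoon approximation. arXiv:1612.01036, 2016.

[19] V. N. Temlyakov. The best $m$-term approximation and greedy algorithms. *Adv. Comput. Math.*, 8:249–265, 1998.
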